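# Bounded and Near-Minimax ε-Regret for Restless Bandits with Non-Identical Two-State Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user probes one of $N$ independent Gilbert-Elliott channels in each slot, without knowing their possibly different transition matrices. The $\epsilon$-regret is the expected number of slots in which the policy in use has discounted reward more than $\epsilon$ below the optimum. Nayyar, Gai and Krishnamachari obtained near-logarithmic $\epsilon$-regret for two positively correlated channels. We give a strategy whose $\epsilon$-regret is bounded in time, for any number of channels and any correlations, whenever the transition probabilities are positive. When policies are judged from the current state, the bound is $N\min\{N,H\}H^2/\epsilon^2$ up to logarithmic factors, where $H=1/(1-\beta)$ and $\beta$ is the discount factor. A lower bound shows that this order is optimal. No gap or mixing time needs to be known, and the channel parameters enter only through a logarithm.**

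## I. Introduction

Opportunistic channel selection is a standard example of a restless multi-armed bandit [1]. Each channel is a two-state Markov chain that moves whether or not it is observed. The problem is called Bayesian if the transition matrices are known, and non-Bayesian otherwise. For identical positively correlated channels, the myopic policy solves the Bayesian problem [2], and this structure leads to efficient learning rules [3], [4].

Our starting point is the work of Nayyar, Gai and Krishnamachari [5] on non-identical channels. Their main result (Theorem 4) bounds the $\epsilon$-regret after $n$ slots by $\ln n$ times an arbitrarily slowly diverging factor, for two positively correlated channels. They leave open all other cases, as well as the analysis of methods that estimate the matrices.

Later work on this model mostly concerns undiscounted cumulative regret, which is a different quantity. Tekin and Liu [6] obtain near-logarithmic bounds under structural assumptions. Ortner *et al.* [7] obtain $\tilde O(\sqrt n)$, with a factor exponential in $N$. Jung *et al.* [8] assume bounds on mixing time and bias span, and Barak *et al.* [9] compete with the myopic policy under a gap assumption.

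Counts of $\epsilon$-suboptimal decisions have been studied for i.i.d. arms [10], [11], in [11] for randomized policies over an infinite horizon. For finite Markov decision processes with two successors per action, Lattimore and Hutter [12] bound a related count by $\tilde O(|S||A|H^3/\epsilon^2)$ with high probability. In our problem $|S|$ is exponential in $N$, even after truncation. Recent results for weakly coupled [13] and exogenous [14] dynamics assume that the state is observed. To our knowledge, *neither a bounded $\epsilon$-regret nor its correct dependence on $N$, $H$ and $\epsilon$ was known for restless channels.*

This paper has two contributions:

- For the Bayesian problem, we prove that two near-optimal policies, run on the same channel realization, earn rewards whose difference has second moment $\tilde O(\min\{N,H\}H)$. This holds however slowly the channels mix. We deduce a bound on the loss from planning with an inexact model (Theorem 1).
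- For the non-Bayesian problem, we give an estimation-based strategy with bounded $\epsilon$-regret (Theorem 2). This covers the criterion of [5], where policies are judged from a fixed state. When they are judged from the current state, the bound is $\tilde O(N\min\{N,H\}H^2/\epsilon^2)$, and Theorem 3 matches it up to logarithmic factors.

Unlike [5], we let the learner use randomized policies. Our results concern regret only, and the strategy is not claimed to be computationally efficient.

## II. Model

There are $N\ge2$ independent channels. Channel $i$ has state $S_i(t)\in\{0,1\}$ and transition matrix $P_i$, and we put $\lambda_i=p^{(i)}_{11}-p^{(i)}_{01}$. A *model* is $\theta=(P_1,\dots,P_N)$, and $p_*\ge0$ is its smallest entry. In slot $t$ the user probes a channel $a_t$, and observes and earns $r_t=S_{a_t}(t)$.

The *information state* $x=(s_i,k_i)_{i\le N}$ records that channel $i$ was last seen in state $s_i$, $k_i$ slots ago. We call a probe of channel $i$ in this state the *query* $(i,s_i,k_i)$. Its outcome has law $P_i^{k_i}(s_i,\cdot)$.

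A *policy* may be randomized and history dependent. For a policy $\pi$ started from $x$ in slot 0, put
$$F^\pi=\sum_{t\ge0}\beta^tr_t,\qquad V_\theta^\pi(x)=\mathbb E F^\pi,\qquad \Delta^\pi_\theta(x)=V_\theta(x)-V^\pi_\theta(x),$$
where $0\le\beta<1$ and $V_\theta=\sup_\pi V^\pi_\theta$. Optimal policies are taken to be deterministic and stationary.

A learning *strategy* knows $N$, $\beta$ and $\epsilon$. It first probes each channel once, and these $N$ slots count as regret. In each later slot $t$ it has a policy $\pi_t$ in use, chosen from past data, and it probes as $\pi_t$ prescribes at the current state $x_t$. Define
$$\mathfrak R_\epsilon(n)=\mathbb E\,\#\{t\le n:\Delta_\theta^{\pi_t}(x_t)>\epsilon\},\qquad
\overline{\mathfrak R}_\epsilon(n)=\mathbb E\,\#\{t\le n:\sup_x\Delta_\theta^{\pi_t}(x)>\epsilon\}.$$
The regret of [5] uses one fixed state $x_0$, so it is at most $\overline{\mathfrak R}_\epsilon(n)$.

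Throughout,
$$H=\frac1{1-\beta},\quad M=\min\{N,H\},\quad L=1+\ln\frac{NH}\epsilon,\quad T=\Big\lceil H\ln\frac{40H}\epsilon\Big\rceil .$$
We assume $0<\epsilon\le M$, which includes all $\epsilon\le1$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## III. Structure of Near-Optimal Policies

In this section the model is fixed and omitted from the notation. We first describe how to interrupt a policy. We then bound the value of knowing all channel states, and use this to control fluctuations of the reward.

### A. Pausing a policy

Put $\gamma_i=1-|\lambda_i|$. Generate the channels by $S_i(t+1)=f_{i,t}(S_i(t))$, using independent random maps. With probability $1-\gamma_i$, the map $f_{i,t}$ is the identity if $\lambda_i\ge0$ and the flip if $\lambda_i<0$. Otherwise it is a *refresh*: a constant map, equal to 1 with probability $\min\{p_{01}^{(i)},p_{11}^{(i)}\}/\gamma_i$.

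An *auditor* is a player who, on probing channel $i$ in slot $t$, learns $S_i(0)$ and $f_{i,0},\dots,f_{i,t-1}$.

***Lemma 1:*** In a fixed model, the actions and outcomes of an auditor have the same law as those of some policy.

*Proof:* The maps and initial states that the auditor has not read are independent of its history. Given that history, a query $(i,s,k)$ therefore still has outcome law $P_i^k(s,\cdot)$. Let the policy draw each action from the conditional law of the auditor's action given the past actions and outcomes. The two laws agree by induction on time. ■

Fix disjoint time intervals of even length, called *pauses*, and let $t_0<t_1<\cdots$ be the remaining *active* slots. Define *virtual channels* by
$$\tilde S_i(0)=S_i(0),\qquad \tilde S_i(u+1)=f_{i,t_u}(\tilde S_i(u)).$$
They have the same law as the real channels. An auditor can run any policy on them by executing step $u$ in slot $t_u$.

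The *virtual data* are $S(0)$ and the maps of the active slots. They are independent of the maps in the pauses. A pause without a refresh acts as the identity, which gives the following property.

**(P)** If $S_i(t_u)\ne\tilde S_i(u)$, then channel $i$ was refreshed in some pause before $t_u$, and in no active slot between that pause and $t_u$.

### B. The value of full information

Let $W(z)$ be the optimal discounted reward when it is known that $S(0)=z\in\{0,1\}^N$.

***Lemma 2:*** From every information state $x$,
$$\mathbb E\,W(S(0))-V(x)\le D:=\min\{H,\ 2N(1+(2+\ln N)\ln H)\}\le CML^2 .$$

*Proof:* The bound $H$ is trivial. For the other, let the first $2N$ slots be a pause. An auditor uses it to probe every channel and so learns $S(0)$. It then runs the optimal policy for $S(0)$ on the virtual channels.

Channels with $\gamma_i=0$ always agree with their virtual copies. For the others, let $\sigma_i$ be the first $u$ for which $f_{i,t_u}$ is a refresh. By (P), given the virtual data, the real and virtual rewards at step $u$ differ with probability at most
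$$2N\max_i\gamma_i\mathbf 1\{\sigma_i\ge u\}\le\frac{2N}{u+1}\max_i\gamma_i(\sigma_i+1).$$
Since $\mathbb P(\gamma_i\sigma_i\ge y)\le e^{-y}$, the last maximum has mean at most $2+\ln N$. By Lemma 1,
$$\mathbb E\,W(S(0))-V(x)\le(1-\beta^{2N})H+2N(2+\ln N)\sum_{u\ge0}\frac{\beta^{u+1}}{u+1}.$$
The first term is at most $2N$, and the series equals $\ln H$. ■

### C. Fluctuations of the reward

The variance of $F^\pi$ can be of order $H^2$. We show that all near-optimal policies share their fluctuations, up to a remainder of second moment $O(HD)$. Subtracting an exogenous reward to reduce variance is a known idea [15]. Here the term subtracted is a potential-based shaping term [16] built from $W$.

***Lemma 3:*** There is a function $G$ of the channel trajectories such that every policy $\pi$ started from $x$ satisfies
$$\mathbb E(G-F^\pi)^2\le2H\,(D+\Delta^\pi(x)).$$

*Proof:* Let $g(z)=W(z)-\beta\,\mathbb E(W(S(1))\mid S(0)=z)$. Revealing $S(1)$ can only help the player, so $g\le1$. Put
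$$G=\sum_t\beta^tg(S(t)),\qquad \xi_t=g(S(t))-r_t\le1,$$
$$\Xi_t=\sum_{u\ge t}\beta^{u-t}\xi_u,\qquad F_t=\sum_{u\ge t}\beta^{u-t}r_u.$$
Let $\mathcal G_t$ be generated by all channel states and actions up to and including slot $t$. The terms involving $g$ telescope, so
$$\mathbb E(\Xi_t\mid\mathcal G_t)=W(S(t))-\mathbb E(F_t\mid\mathcal G_t)\ge0.$$
Since $\xi_t\le1$ is $\mathcal G_t$-measurable, it follows that $\mathbb E\,\xi_t\Xi_t\le\mathbb E\,\Xi_t$.

Following $\pi$ until slot $t$ and playing optimally afterwards earns at most $V(x)$. Hence $\beta^t\,\mathbb E(V(x_t)-F_t)\le\Delta^\pi(x)$, and Lemma 2 gives $\mathbb E\,\Xi_t\le D+\beta^{-t}\Delta^\pi(x)$.

Finally, $\Xi_t^2-\beta^2\Xi_{t+1}^2=2\xi_t\Xi_t-\xi_t^2$. Summing with weights $\beta^{2t}$ gives
$$\mathbb E\,\Xi_0^2\le2\sum_t\big(\beta^{2t}D+\beta^t\Delta^\pi(x)\big)\le 2H(D+\Delta^\pi(x)),$$
and $\Xi_0=G-F^\pi$. ■

## IV. Planning with an Inexact Model

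Let $d(p,p')^2=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$ be the squared Hellinger distance. Writing $\|\cdot\|_p$ for the $L^2(p)$ norm, Cauchy–Schwarz gives
$$|\mathbb E_pX-\mathbb E_{p'}X|\le d(p,p')\,(\|X\|_p+\|X\|_{p'}).\tag{1}$$

Fix two models $\theta,\theta'$, with expectations $\mathbb E,\mathbb E'$, and put
$$h(i,s,k)=d\big(P_i^k(s,\cdot),P_i'^k(s,\cdot)\big)^2.$$
Let $d_\pi(x;\theta,\theta')$ be the distance between the two laws of the first $9T$ actions and outcomes of $\pi$, started from $x$. Put $d_*=\sup_\pi d_\pi$.

Lemma 3 compares two policies on one realization, but a learner can run only one policy at a time. The main task of this section is to show that two policies together cannot distinguish the models much better than one.

### A. Hellinger estimates

A policy *makes a test* when it commits to probing a channel $i$ in a specified slot $t'<9T$, either the coming slot or a later one. Suppose that, at the time of commitment, the channel was last seen in state $s$ in slot $t'-k$. The *size* of the test is then $h(i,s,k)$. The channel may also be probed in between.

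Part (a) of the next lemma is a truncated form of Jayram's inequality [17].

***Lemma 4:*** (a) Let $p,p'$ be laws of a finite sequence of finite-valued variables. Let $h_t$ be the squared distance between the conditional laws of term $t$ given the past. Then
$$d(p,p')^2\le15\,\mathbb E_p\Big(1\wedge\sum_th_t\Big).$$

(b) If $\pi$ never has two pending tests on the same channel, then
$$\mathbb E(1\wedge\text{total size of the tests})\le64\,d_\pi^2.$$

*Proof:* (a) Write $m=\mathbb E_p(1\wedge\sum_t h_t)$ and consider the tree of histories. Expanding a node $v$ increases the sum of $(\sqrt p-\sqrt{p'})^2$ over the leaves by $\sqrt{p(v)p'(v)}\,h(v)$. Stop expanding at $v$ if $p'(v)>4p(v)$, or if the sum of $h$ along the path, including $h(v)$, exceeds 1. The leaves of this pruned tree contribute at most $2m$.

In the full tree, the descendants of a stopped node contribute at most $p(v)+p'(v)$. If $p'(v)>4p(v)$, this is at most $5(\sqrt{p(v)}-\sqrt{p'(v)})^2$. At the other stopped nodes it is at most $5p(v)$, and those nodes have total $p$-mass at most $m$. The total is at most $10m+5m$.

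(b) Keep only the tests made while the total size of earlier tests is below 1. Their total size $B$ is at most 3 and is at least the truncated total.

For a test whose outcome has laws $p,p'$ at commitment, put $\psi=(\sqrt{p'}-\sqrt p)/(\sqrt{p'}+\sqrt p)$, with $0/0=0$. Then $\mathbb E_{p'}\psi-\mathbb E_p\psi$ equals the size of the test, and both second moments of $\psi$ are at most the size. Let $U$ be the sum of $\psi(\text{outcome})-\mathbb E_p\psi$ over the kept tests.

The terms of $U$ are centered and orthogonal under $\theta$. To see the orthogonality, condition on the history at the later of two commitments. The earlier test is then either complete or on another channel, and the channels are conditionally independent. The same argument applies to $U-B$ under $\theta'$.

With $m=\max\{\mathbb EB,\mathbb E'B\}$, we obtain $\mathbb EU^2\le m$ and $\mathbb E'(U-B)^2\le m$. Thus $U-B/2$ has $L^2$ norm at most $2\sqrt m$ in each model, while its two means differ by at least $m/2$. By (1), $m/2\le4d_\pi\sqrt m$. ■

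Let $\mathcal K=\{2^j,\,2^j+1:j\ge0\}$.

***Lemma 5:*** For all $i,s$ and $k\ge1$,
$$h(i,s,k)\le4(1+\log_2k)^2\max\{h(i,s,l):l\in\mathcal K,\ l\le2k\}.$$

*Proof:* Drop the index $i$, and put $e_k=\sqrt{h(s,k)}$ and $e_0=0$. Write $k=j+l$, where $j$ is a power of two and $0\le l<j$. Let $m=j$ if $\lambda'\ge0$, and $m=1$ otherwise. Since
$$P'^l=I+(1+\lambda'+\dots+\lambda'^{\,l-1})(P'-I),$$
we have $P'^l=(1-\vartheta)I+\vartheta P'^m$ for some $\vartheta\in[0,1]$.

Let $v$ be row $s$ of $(1-\vartheta)I+\vartheta P^m$. Joint convexity of $d^2$ gives
$$d(v,P'^l(s,\cdot))\le e_m,\qquad d(vP^j,P'^k(s,\cdot))\le\max\{e_j,e_{j+m}\}.$$
Data processing gives $d(P^k(s,\cdot),vP^j)\le d(P^l(s,\cdot),v)\le e_l+e_m$. Therefore
$$e_k\le e_l+e_m+\max\{e_j,e_{j+m}\}.$$
The numbers $m,j,j+m$ lie in $\mathcal K$ and are at most $2k$. Induction on the number of ones in the binary expansion of $k$ finishes the proof. ■

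### B. Two policies against one

***Lemma 6:*** Run two deterministic policies from $x$ for $T$ slots on the same channel realization, each seeing only its own outcomes. Let $d_{12}$ be the distance between the laws of the pair of records under $\theta$ and $\theta'$. For every integer $\Lambda\ge1$,
$$d_{12}^2\le C\ln^3(2T)\,\big(\Lambda d_*^2+NTe^{-\Lambda}\big).$$

*Proof:* *Step 1: reduction to windows.* Merge the two records, counting simultaneous probes of a channel once. Measure ages from the last probe by either policy. By Lemma 4(a), $d_{12}^2\le15\,\mathbb E(1\wedge\sum h)$, where the sum is over the merged queries. The function $y\mapsto1\wedge y$ is subadditive, so we may bound parts of this sum separately.

The first merged query of each channel is also a query of one of the two policies. Regarding every query of a policy as a test, Lemma 4(b) bounds this part by $128d_*^2$.

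Any later merged query $(i,s,k)$ has $k<T$. Lemma 5 bounds its term by
$$C\ln^2(2T)\sum_{l\in\mathcal K,\ l\le2k}h(i,s,l).$$
Fix $l$ and cut time into consecutive windows of length $l$. Charge each such query with $k\ge l/2$ to the preceding probe of channel $i$, at which one of the policies saw state $s$. The charged probes of a channel are at least $l/2$ apart, so each window contains at most two of them.

There are $O(\ln 2T)$ relevant values of $l$. It therefore suffices to prove, for either policy $\pi$, each $s$ and each $l\le2T$, that
$$\mathbb E(1\wedge X)\le C(\Lambda d_*^2+NTe^{-\Lambda}),\qquad X=\sum_in_i\,h(i,s,l).\tag{2}$$
Here $n_i$ counts the windows beginning before slot $T$ in which $\pi$ sees channel $i$ in state $s$. We let $\pi$ run to the end of these windows, which takes at most $3T$ steps.

*Step 2: replaying windows.* Let $R=8\Lambda$. Write $X=\sum_{o=0}^{R-1}X_o$, where $X_o$ counts only the windows with index $o$ modulo $R$. Fix $o$ and call those windows *marked*.

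An auditor runs $\pi$ on virtual channels, with a pause of length $2l$ after each marked window. In the first half of each pause it repeats the probes of that window in order. This takes at most $9T$ slots in all.

The first real sighting of $(i,s)$ in a marked window is followed by a probe of channel $i$ exactly $l$ slots later. It thus defines a test of size $h(i,s,l)$, and no channel has two pending tests. The policy given by Lemma 1 can be taken to follow the replay rule on every history. By Lemma 4(b), the total size $X_o'$ of the tests satisfies $\mathbb E(1\wedge X'_o)\le64d_*^2$.

*Step 3: real and virtual sightings.* Evaluate $X_o$ on the virtual channels. Let $\alpha_i(u)$ be the length of the run of active non-refresh maps of channel $i$ immediately preceding step $u$. Let $\mathcal E$ be the event that $\gamma_i\alpha_i(u)\le\Lambda$ for all $i$ and all $u<3T$. It depends only on the virtual data, and $\mathbb P(\mathcal E^c)\le3NTe^{-\Lambda}$.

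Let step $u$ lie in a marked window. At least $(jR-1)l\ge jRl/2$ active maps separate it from the $j$-th preceding pause. So at most $2\alpha_i(u)/(Rl)$ pauses can play the role described in (P). Given virtual data in $\mathcal E$, the real and virtual states of channel $i$ at this step therefore differ with probability at most
$$2l\gamma_i\cdot\frac{2\alpha_i(u)}{Rl}\le\frac12 .$$

Hence each term of $X_o$ also occurs in $X'_o$ with conditional probability at least $1/2$. For $0\le y\le X_o$ we have $1\wedge y\ge y\,(1\wedge X_o)/X_o$. It follows that
$$\mathbb E\big(\mathbf 1_{\mathcal E}(1\wedge X_o)\big)\le2\,\mathbb E(1\wedge X'_o)\le128d_*^2.$$
The law of the virtual data does not depend on $o$, so summing over $o$ proves (2). ■

### C. Loss of the certainty-equivalent policy

***Theorem 1:*** There is an absolute constant $c_0\in(0,1]$ with the following property. Put
$$\nu=\frac{c_0\,\epsilon^2}{MHL^6}.$$
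If $d_*(x;\theta,\theta')^2\le\nu$ and $\pi'$ is optimal for $\theta'$, then $\Delta_\theta^{\pi'}(x)\le\epsilon/2$.

*Proof:* Let $\pi$ be optimal for $\theta$. Run both policies on one realization, and put $X=F^\pi-F^{\pi'}$. Then
$$Z:=\mathbb EX-\mathbb E'X=\Delta_\theta^{\pi'}(x)+\Delta_{\theta'}^\pi(x).$$
In each model, Lemma 3 and the triangle inequality bound the $L^2$ norm of $X$ by $2\sqrt{2H(D+Z)}$.

Truncating $X$ after $T$ slots changes it by at most $\zeta=\beta^TH\le\epsilon/40$. Apply (1) to the truncated variable and use $d_{12}\le\sqrt2$. This gives
$$Z\le5\zeta+d_{12}\sqrt{32H(D+Z)}.$$
Since $d_{12}\sqrt{32HZ}\le Z/2+16Hd_{12}^2$, we get
$$Z\le\epsilon/4+12\,d_{12}\sqrt{HD}+32Hd_{12}^2 .$$

Lemma 6 with $\Lambda=\lceil\ln(NT/\nu)\rceil$ gives
$$d_{12}^2\le Cc_0\ln(e/c_0)\,\frac{\epsilon^2}{MHL^2}.$$
As $D\le CML^2$ and $\epsilon\le M$, a small enough $c_0$ yields $Z\le\epsilon/2$. ■

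## V. The Non-Bayesian Case

From now on $\theta$ is the unknown true model, and $h$ compares it with a candidate $\theta'$.

### A. Confidence sets

Let $\ell_{i,t}(P)$ be the log-likelihood of the queries of channel $i$ in slots $N+1,\dots,t-1$. Define
$$\mathcal C_t=\{\theta':\ \ell_{i,t}(P'_i)\ge\max_P\ell_{i,t}(P)-28\ln t\ \text{ for all }i\}.$$
The next lemma is the standard likelihood argument, as used in [18].

***Lemma 7:*** For $t>N$, with probability at least $1-t^{-3}$, we have $\theta\in\mathcal C_t$ and
$$\sum_{\text{past queries }q\text{ of channel }i}h(q)\le56\ln t\qquad\text{for all }i\text{ and all }\theta'\in\mathcal C_t.\tag{3}$$

*Proof:* Place a grid of mesh $t^{-3}$ on the pairs $(p_{01},p_{11})$. There are at most $t^8$ combinations of a channel and a grid point.

For a query, let $p,p'$ be the outcome laws under $P_i,P_i'$. Let $\bar p$ be $t^{-2}$ plus the law under the grid point nearest to $P_i'$. All ages are below $t$, so $p'\le\bar p\le p'+2t^{-2}$. Consequently
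$$\sum_y\sqrt{p(y)\bar p(y)}\le1-h/2+2/t .$$

For each channel and grid point, the product over queries of $\sqrt{\bar p/p}\,(\text{outcome})\big/\sum_y\sqrt{p\bar p}$ is a nonnegative martingale with mean 1. With probability at least $1-t^{-3}$, none of these products exceeds $t^{11}$. Taking logarithms,
$$\ell_{i,t}(P'_i)-\ell_{i,t}(P_i)+\sum_qh(q)\le22\ln t+4\le28\ln t$$
for all $i$ and $P_i'$. Both claims follow. ■

To transfer information between queries of different ages, we use an approximately linear representation.

***Lemma 8:*** For $n\ge2$ there are $m\le C\ln^3n$ and vectors $\phi(s,k)\in\mathbb R^m$ with $\|\phi(s,k)\|^2\le2$ that have the following property. For every transition matrix $P$ and $y\in\{0,1\}$, some $b\in[-2,2]^m$ satisfies
$$\big|\sqrt{P^k(s,y)}-b^\top\phi(s,k)\big|\le3/n\qquad\text{for all }s\text{ and }1\le k\le n .$$

*Proof:* By compactness of $[-2,2]^m$, we may assume $0<|\lambda|<1$. Write $\lambda^2=e^{-a}$ and $k=k_0+2j$ with $k_0\in\{1,2\}$. Then $P^k(s,y)+n^{-2}=f(j)$, where
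$$f(z)=Ae^{-az}+B(1-e^{-az})+n^{-2}.$$
Here $A=P^{k_0}(s,y)$, and $B$ is the stationary probability of $y$.

Let $r=1/(24\ln n)$, let $j_0\ge1$ be real, and put $w=aj_0$. On the complex disc $|z-j_0|\le rj_0$,
$$|f(z)-f(j_0)|\le|A-B|\,e^{-w}(e^{rw}-1)\le f(j_0)/2 .$$
For $w\le6\ln n$, the last inequality follows from $e^{rw}-1\le2rw\le1/2$ and $we^{-w}\le1-e^{-w}$. For larger $w$, the middle expression is at most $e^{-w/2}\le n^{-3}$.

Thus $\sqrt f$ is analytic and bounded by 2 on the disc. Its Taylor coefficients in $v=(z-j_0)/(rj_0)$ are real and lie in $[-2,2]$. For $0\le v\le1/2$, truncation at degree $\lceil\log_2n\rceil$ has error at most $2/n$. The added $n^{-2}$ changes the square root by at most $1/n$.

Cover $[1,n]$ by $O(\ln^2n)$ disjoint intervals $[j_0,(1+r/2)j_0)$. Give each combination of $s$, $k_0$ and interval its own block of coordinates. Let $\phi(s,k)$ equal $(1,v,v^2,\dots)$ in its block and zero elsewhere. The four cases with $j=0$ get one coordinate each. ■

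### B. An online learning strategy

We call the strategy CEDE (certainty equivalence with disagreement-triggered exploration). Its explicit choice between exploring and exploiting follows Kearns and Singh [19]. Exploring where two likely models disagree follows the reward-free method of [18]. The occasional random probes are the usual device of $\epsilon$-greedy rules.

**Algorithm 1** CEDE

**Initialize:** Probe each channel once. Set $\rho=\epsilon/(2H^2)$.

**Repeat** the following *pass*, where $t$ is the current slot:

1. **Update.** If this is the first pass, or an exploration has just ended, or $t$ is a power of two, set $\mathcal C=\mathcal C_t$ and let $\hat\theta$ be a maximum likelihood estimate.
2. **Exploration.** If some policy $\pi$ and some $\theta',\theta''\in\mathcal C$ satisfy $d_\pi(x_t;\theta',\theta'')^2>\nu$, play $\pi$ for $9T$ slots. Then choose a channel uniformly and probe it twice.
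3. **Exploitation.** Otherwise, use for one slot the stationary policy $\hat\pi$ that probes a uniform channel with probability $\rho$, and takes the optimal action for $\hat\theta$ with probability $1-\rho$.

### C. Analysis of CEDE

We first bound the number of explorations. We then show that the random probes eventually make exploration unnecessary.

A pass beginning in slot $t$ uses $\mathcal C_{t'}$ for some $t'\in(t/2,t]$, and this set was computed after all earlier explorations. Call $t$ *regular* if the conclusion of Lemma 7 holds for every $t'>N$ in that range. Regularity is determined by the past, and it fails with probability at most $8t^{-2}$.

***Lemma 9:*** The expected number of explorations begun by slot $n$ is at most $CN\ln^5(n')/\nu$, where $n'=n+9T$.

*Proof:* Irregular slots contribute at most $C$. Consider an exploration begun in a regular slot. By the triangle inequality, one of its two models, say $\theta'$, has $d_\pi(x_t;\theta,\theta')^2>\nu/4$. Let $Q=1\wedge\sum h(q)$, where the sum is over its first $9T$ queries. Lemma 4(a) gives
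$$\mathbb E(Q\mid\text{past})\ge\nu/60.\tag{4}$$

We bound the sum of these variables by the determinant argument used for linear bandits [20]. Apply Lemma 8 with $n'$. Put $\Sigma_i=I/m+\sum\phi\phi^\top$, summing over the queries of channel $i$ in the first $9T$ slots of all earlier explorations.

For each $y$, let $b$ be the difference of the coefficient vectors of $P_i$ and $P_i'$. Then $\|b\|^2\le16m$, and $b^\top\phi(s,k)$ is within $6/n'$ of $\sqrt{P_i^k(s,y)}-\sqrt{P_i'^k(s,y)}$. By (3), $b^\top\Sigma_ib\le C\ln n'$. Cauchy–Schwarz now shows that every new query of channel $i$ satisfies
$$h(q)\le C\ln n'\cdot\phi^\top\Sigma_i^{-1}\phi+144/n'^2 .$$

Let $\Sigma_i^+$ be the matrix after the exploration. We have $1\wedge y\le2\ln(1+y)$ for $y\ge0$, and $1+\operatorname{tr}A\le\det(I+A)$ for positive semidefinite $A$. Therefore
$$Q\le C\ln n'\sum_i\ln\frac{\det\Sigma_i^+}{\det\Sigma_i}+\frac{144\cdot9T}{n'^2}.$$
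The logarithms are nonnegative and telescope over the explorations. Also $1\le\det(m\Sigma_i)\le(1+2n')^m$ throughout. Hence $\sum Q\le CN\ln^5n'$ on every sample path. Together with (4), this proves the lemma. ■

***Lemma 10:*** Suppose $p_*>0$. There is $n_0\le C(NH/(\epsilon p_*))^C$ such that, for each $t\ge n_0$, the following holds with probability at least $1-Ct^{-2}$. For every $t'\in(t/2,t]$, the set $\mathcal C_{t'}$ contains $\theta$, and $d_*(x;\theta',\theta'')^2\le\nu$ for all $x$ and all $\theta',\theta''\in\mathcal C_{t'}$.

*Proof:* Fix $i$ and $s$. Every outcome of every query has probability at least $p_*$. An exploration therefore ends with the query $(i,s,1)$ with conditional probability at least $p_*/N$. An exploitation sees channel $i$ in state $s$ with probability at least $\rho p_*/N$. If another exploitation follows, it probes channel $i$ again with probability at least $\rho/N$.

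So two consecutive passes contain the query $(i,s,1)$ with conditional probability at least $\kappa=(\rho p_*/N)^2$, within their first $9T+3$ slots. The same bound then holds for any $23T$ consecutive slots after initialization.

Let $t\ge C(N+T)$. By the Chernoff bound, all $2N$ queries $(i,s,1)$ occur at least $c\kappa t/T$ times before slot $t/2$, except with probability $2Ne^{-c\kappa t/T}$. If $t$ is also regular, (3) shows that every model in the sets considered is entrywise within
$$\eta=C\sqrt{T\ln t/(\kappa t)}$$
of $\theta$.

The error in a $k$-step probability obeys $e_{k+1}\le|\lambda_i|e_k+\eta$, and $|\lambda_i|\le1-2p_*$. So it never exceeds $\eta/(2p_*)$, and $h(q)\le\eta/p_*$ for every query. By Lemma 4(a), $d_*(x;\theta,\theta')^2\le135T\eta/p_*$ for every $x$.

Choose $n_0$ of the stated size so that, for $t\ge n_0$, this bound is at most $\nu/4$ and $2Ne^{-c\kappa t/T}\le t^{-2}$. The triangle inequality completes the proof. ■

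These estimates give the main result.

***Theorem 2:*** For every model and every $n$, CEDE satisfies
$$\mathfrak R_\epsilon(n)\le C\,\frac{N\min\{N,H\}H^2}{\epsilon^2}\;L^7\big(L+\ln\min\{n,1/p_*\}\big)^5 .$$
If $p_*>0$, it also satisfies $\overline{\mathfrak R}_\epsilon(n)\le C(NH/(\epsilon p_*))^C$ for every $n$.

*Proof:* The policy $\hat\pi$ and the optimal policy for $\hat\theta$ can be coupled to agree through step $u$, except with probability $(u+1)\rho$. Their values therefore differ by at most $\rho H^2=\epsilon/2$. By Theorem 1, an exploitation in a regular slot has $\Delta_\theta^{\hat\pi}(x_t)\le\epsilon$.

By Lemma 9, the initialization and the passes begun by slot $n$ thus contribute at most
$$N+C+(9T+2)\,CN\ln^5(n+9T)/\nu$$
to $\mathfrak R_\epsilon$. Since $T\le CHL$, this is the first bound with $\ln n$ in the last factor.

Now let $p_*>0$. By Lemma 10 and Theorem 1, except with probability $Ct^{-2}$, a pass begun in slot $t\ge n_0$ is an exploitation whose policy is $\epsilon$-optimal from every state. All passes begun from slot $n_0$ on therefore contribute at most $CT$ to either regret.

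Using the preceding estimate with $n=n_0$ gives the first bound with $\ln(1/p_*)$ in place of $\ln n$. Counting every earlier slot gives $\overline{\mathfrak R}_\epsilon(n)\le n_0+CT$. ■

*Remark 1:* An irreducible positively correlated channel has $0<p_{01}\le p_{11}<1$. The second bound therefore replaces the near-logarithmic growth in [5] by a constant.

*Remark 2:* With a fixed reference state, polynomial dependence on $1/p_*$ cannot be avoided. Take $\beta=0$, and let channel 2 be a fair coin. Let channel 1 start in state 0, with $p_{01}=p_*\le1/4$ and $p_{11}\in\{1/4,3/4\}$. With probability at least $1/2$, the two models produce identical data for $\lfloor1/(2p_*)\rfloor$ slots. For $\epsilon<1/8$, no policy is $\epsilon$-optimal for both from a state in which channel 1 has just been seen good. This is why the sharp bound is stated for $\mathfrak R_\epsilon$.

### D. A matching lower bound

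We use one outside result [2]: for identical channels with $p_{11}\ge p_{01}$, always probing a channel that is most likely to be good maximizes the discounted reward from every information state.

***Theorem 3:*** There is an absolute constant $c_1>0$ such that, if $\epsilon\le c_1M$, every strategy has
$$\lim_{n\to\infty}\mathfrak R_\epsilon(n)\ge c\,\frac{N\min\{N,H\}H^2}{\epsilon^2L^2}$$
in some model with stationary initial states, all $\lambda_i\ge0$, and $p_*\ge1/(4H^2)$.

*Proof:* To examine a slot $t>N$, we use the experiment that follows the strategy before slot $t$ and follows $\pi_t$ from then on.

**Case 1: $M\le10^6L^2$.** Here the classical construction of [21] suffices. All channels are i.i.d. with mean $1/2$, except for a uniformly chosen one with mean $1/2+\delta$, where $\delta=8\epsilon/H\le1/4$.

Compare with the model in which all means are $1/2$. Each probe of the better channel contributes at most $4\delta^2$ to the Kullback–Leibler divergence. By Pinsker's and Jensen's inequalities, that channel is probed in slot $t+u$ with probability at most $1/N+\delta\sqrt{2(t+u)/N}$.

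The discounted average of this bound over $u$ is at most $3/4$ when $t+H\le N/(32\delta^2)$. The loss of $\pi_t$ then has mean at least $\delta H/4=2\epsilon$, and it never exceeds $8\epsilon$. So it exceeds $\epsilon$ with probability at least $1/8$. For small $c_1$ we have $N/(32\delta^2)\ge4H$. The regret is therefore at least $cNH^2/\epsilon^2$, which is enough in this case.

**Case 2: $M>10^6L^2$.** Put
$$\tau=\lfloor10^{-5}M/L\rfloor\ge10,\qquad \mu=1/\tau,\qquad\lambda=1-1/\tau,$$
$$K=\lceil2\tau L\rceil,\qquad p=2K/N,\qquad\delta=200\epsilon/H\le1.$$
Then $2H^2\lambda^K\le\epsilon$, $K+2\tau\le H/2$ and $2p\le10^{-3}$.

Every channel has correlation $\lambda$. Channels in a set $\mathcal A$ have stationary mean $\mu'=(1+\delta)\mu$, and the others have mean $\mu$. Thus
$$P_i^k(s,1)=s\lambda^k+\mu\,(1+\delta\mathbf 1\{i\in\mathcal A\})(1-\lambda^k),$$
and $p_*\ge\tau^{-2}$. We index values and expectations by $\mathcal A$.

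*Step 1: a comparison identity.* As a function of the probabilities that the channels are good, $V_\emptyset$ has slope in $[0,\tau]$ in each coordinate. Value iteration preserves this property: probing another channel gives slope in $[0,\beta\lambda\tau]$, and probing the channel itself gives slope in $[1,1+\beta\lambda\tau]\subset[1,\tau]$.

Let $x^0_{u+1},x^1_{u+1}$ be the two possible information states after step $u$. It follows that
$$J_u=1+\beta\big(V_\emptyset(x^1_{u+1})-V_\emptyset(x^0_{u+1})\big)\in[1,\tau].$$
Let $k_u$ be the age of the channel probed at step $u$, and let $g_u\ge0$ be the Bellman gap of that action in the model $\emptyset$. Telescoping the Bellman equation gives, for any policy,
$$\mathbb E_{\mathcal A}\Big(\sum_{u<n}\beta^ur_u+\beta^nV_\emptyset(x_n)\Big)-V_\emptyset(x)=\mathbb E_{\mathcal A}\sum_{u<n}\beta^u\Big(\delta\mu(1-\lambda^{k_u})J_u\mathbf 1\{a_u\in\mathcal A\}-g_u\Big).\tag{5}$$

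Put $Y_i=\sum_u\beta^u\mathbf 1\{a_u=i\}(1\wedge k_u/\tau)$. Letting $n\to\infty$ in (5) gives
$$V^\pi_{\mathcal A}(x)\le V_\emptyset(x)+\delta\,\mathbb E_{\mathcal A}\sum_{i\in\mathcal A}Y_i.\tag{6}$$
Clearly $\sum_iY_i\le H$. Charging each probe after the first to the slots since the preceding probe of that channel gives $Y_i\le1+H/\tau\le2H/\tau$.

*Step 2: the value of knowing $\mathcal A$.* We claim that, if $|\mathcal A|\ge K$, then for every $x$
$$V_{\mathcal A}(x)\ge V_\emptyset(x)+\delta H/48-\epsilon.\tag{7}$$

Play the myopic policy of the model $\emptyset$ for $K$ slots. Its gaps vanish by [2], so (5) is nonnegative for $n=K$. Let $s$ be the last outcome and put $b=(1-\mu)/\tau$. Define $z_0=z_0'=s$ and
$$z_{u+1}=\mu+(1-\mu-b)z_u,\qquad z'_{u+1}=\mu'+(1-\mu'-b)z'_u .$$

The myopic policy leaves a channel only after seeing a 0. From slot $K$ on, any channel it probes after a 0 was therefore last seen bad or has age at least $K$. In the model $\emptyset$, such a channel is good with probability at most $\mu+\lambda^K$. After a 1, the next probe succeeds with probability $1-b$. By induction,
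$$V_\emptyset(x_K)\le\sum_{u\ge1}\beta^{u-1}(z_u+u\lambda^K).$$

In the model $\mathcal A$, stay after a 1, and after a 0 move to the channel of $\mathcal A$ with the largest age. That age is at least $K$, so in the same way
$$V_{\mathcal A}(x_K)\ge\sum_{u\ge1}\beta^{u-1}(z'_u-u\lambda^K).$$

For $u\ge\tau$ we have $1-z_u\ge\frac b{\mu+b}\big(1-(1-\mu-b)^u\big)\ge1/6$. Also
$$z'_{u+1}-z_{u+1}=(1-\mu'-b)(z'_u-z_u)+\delta\mu(1-z_u),$$
where $\mu'+b\le3/\tau$. Hence $z'_u\ge z_u$ always, and $z'_u-z_u\ge\delta/24$ for $u\ge2\tau$. Since $\beta^{K+2\tau}\ge1/2$ and $2H^2\lambda^K\le\epsilon$, claim (7) follows.

By (6) and (7), if $|\mathcal A|\ge K$, a policy that is $\epsilon$-optimal from $x$ must satisfy
$$\mathbb E_{\mathcal A}\sum_{i\in\mathcal A}Y_i\ge H/48-2\epsilon/\delta\ge H/100.\tag{8}$$

*Step 3: the time needed to find $\mathcal A$.* Put each channel in $\mathcal A$ independently with probability $p$. Chebyshev's inequality gives $\mathbb P(|\mathcal A|\ge K)\ge1/2$. Run the experiment for $n=t+\lceil8H\rceil$ slots, with $Y_i$ referring to $\pi_t$. Treat the initial probes as queries of infinite age.

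The posterior probability $w_i$ of $\{i\in\mathcal A\}$ is a martingale that moves only when channel $i$ is probed. At age $k$, each outcome has probability at least $\mu(1-\lambda^k)$ under either hypothesis, and the two probabilities differ by $\delta\mu(1-\lambda^k)$. So a probe at most doubles $w_i$, and the increment has conditional variance at most $2w_i^2\delta^2\mu$.

Let $E_i$ be the event that $w_i$ reaches $2p$ during the experiment. Stopping at that time gives $\mathbb P(i\in\mathcal A,\ E_i)\le4p\,\mathbb P(E_i)$. It also gives
$$p^2\,\mathbb P(E_i)\le8p^2\delta^2\mu\;\mathbb E(\text{number of probes of channel }i),$$
so $\sum_i\mathbb P(E_i)\le8\delta^2\mu n$.

The slots after the experiment contribute at most $e^{-8}H$ to $\sum_iY_i$. For the other slots, condition on the data and treat $E_i^c$ and $E_i$ separately. This yields
$$\mathbb E\sum_{i\in\mathcal A}Y_i\le e^{-8}H+2pH+\frac{2H}\tau\cdot4p\cdot8\delta^2\mu n.$$
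The right side is at most $H/400$ when $n\le n_1:=\tau^2/(64000\,p\delta^2)$.

For such $t$, (8) and Markov's inequality show that, with probability at most $1/4$, both $|\mathcal A|\ge K$ and $\pi_t$ is $\epsilon$-optimal from $x_t$. Slot $t$ therefore counts as regret with probability at least $1/4$.

Finally, $n_1\ge cNMH^2/(\epsilon^2L^2)$. Since $N\ge M$ and $H\ge L^2$, this exceeds $4\lceil8H\rceil$ for small $c_1$. Summing over $t\le n_1/2$ proves the bound on average over $\mathcal A$, and hence for some $\mathcal A$. ■

*Remark 3:* Over the models with $p_*\ge1/(4H^2)$, and for $\epsilon\le c_1M$, Theorems 2 and 3 determine the minimax value of $\lim_n\mathfrak R_\epsilon(n)$ up to powers of $L$. It is $NH^3/\epsilon^2$ when $N\ge H$, and $N^2H^2/\epsilon^2$ when $N\le H$. For two channels it is $H^2/\epsilon^2$, the same order as for i.i.d. channels.

## VI. Conclusion

For any number of non-identical Gilbert-Elliott channels with positive transition probabilities, planning with estimated matrices achieves bounded $\epsilon$-regret. When policies are judged from the current state, the dependence on the number of channels, the discount factor and the accuracy is optimal up to logarithmic factors. The logarithmic exponents have not been optimized. We do not know whether the factor involving $\ln(1/p_*)$ can be removed. It also remains open whether the same order holds when one evaluates the learner's entire future behavior, as in [12], instead of the policy in use.
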